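# Uniform Random Undersampling of Gauss Quadrature Transforms with Unbounded Support: Universal Lower Bounds and a Weight That Nearly Attains Them

Claude

*Autonomous unpublished manuscript*

*Abstract*—The discrete Hermite transform is one of many orthogonal transforms obtained from Gauss quadrature. Suppose that $M_A$ of the $M$ nodes are retained uniformly at random. We determine how much can be gained by changing both the reconstruction algorithm and the quadrature weight. For every weight with finite moments and unbounded support, there are infinitely many lengths $M$ at which two limits hold for all algorithms and all $M_A\le M/4$, up to powers of $\log M$. The worst-case coefficient error, relative to the signal norm, is at least $M_A^{-1/6}$. Detecting $K$ components of comparable amplitude under polynomially small perturbations requires $M_A\ge K^3$. We construct a positive weight on the real line for which a non-iterative algorithm attains both limits up to logarithms, at every length and with probability at least $0.9$ for each fixed signal. Among regularly behaved rates, we also characterize the attainable coherence by an exact series test. For the Hermite transform the lower bounds hold at every length, and we determine its optimal coefficient error within a factor $O(\sqrt{\log M})$.

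## I. INTRODUCTION

Hermite expansions are used for pulse-like signals, such as QRS complexes, and for functions of Gaussian random parameters. Sampling at the Gauss–Hermite nodes turns such an expansion into an orthogonal transform of length $M$. Brajović, Orović, Daković and Stanković [1] studied this transform when only $M_A$ randomly positioned samples are available. They modeled the effect of the missing samples as Gaussian noise with a common variance at all non-signal positions, and derived a single-pass reconstruction by thresholding and pseudo-inversion. In their model the noise, relative to the signal norm, decays as $M_A^{-1/2}$. The threshold then falls below $K$ components of comparable amplitude once $M_A$ is of order $K\log M$, as for the Fourier transform.

Rigorous guarantees depend on the coherence $\mu_M$, the largest modulus of an entry of the transform matrix. For classical weights on a bounded interval, a number of samples nearly linear in $K$ suffices [2]–[4]. For the Hermite and Laguerre weights, Guo, Narayan, Zhou and Chen [4] proved that $M\mu_M^2=O(M^{2/3})$, so that $KM^{2/3}$ samples suffice up to logarithms. They noted that this factor is essentially sharp for their method of analysis. Degree-dependent factors also appear in guarantees for other sampling schemes [5], [6], and the general reduction of [7] is restricted to bounded intervals. These results leave open whether a better decoder, or a better weight on the line, could restore Fourier-like performance.

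We show that neither can, and we find the best exponents. The lower bounds assume only that the weight has finite moments and unbounded support. It may be singular or discrete.

| Quantity | Every weight of unbounded support, infinitely many $M$ | One constructed weight, all $M$ |
|---|---|---|
| Squared coherence | $\gtrsim (M\log^{1+\delta}M)^{-1/3}$, any $\delta>0$ | $\lesssim (M\log M)^{-1/3}$ |
| Relative coefficient error | $\gtrsim M_A^{-1/6}(\log M)^{-1/3}$ for $M_A\le M/4$ | $\lesssim M_A^{-1/6}(\log M)^{1/2}$ |
| Samples for $K$ components | $\gtrsim\min\{M,K^3/\log^5M\}$ | $\lesssim K^3\log^3M$ |

The last two rows concern uniformly random nodes and a signal fixed before the nodes are drawn. The last row concerns amplitudes in $[1,2]$ and perturbations of norm $M^{-A}$, for any fixed $A\ge3$.

To our knowledge, no earlier lower bound of this kind covers all weights of unbounded support. Besides [4], the closest result is that of Adcock, Platte and Shadrin [8]. They obtained a cubic sampling requirement for full polynomial spaces on an interval, when the node density vanishes like a square root at an endpoint. Here nothing is known about the distribution of the nodes, and the cubic law follows from unboundedness alone.

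Several tools are borrowed. Hiding a signal on a few missing samples is a standard route to lower bounds [9], [10]. We construct such signals using Chebyshev decay estimates for band matrices [11], the IMS localization formula [12], polynomial filters as in [7], and a trace argument in the spirit of Landau [13]. The upper bounds use an identity of Dombrowski (see [14]) and the median-of-means principle (see [15]). For smooth exponential weights, related pointwise estimates are given in [16].

Section II defines the transforms and the performance measures. Section III derives the lower bounds. Section IV constructs the weight and the algorithm. Section V works out examples, including the Hermite transform, and Section VI concludes.

## II. THEORETICAL BACKGROUND

Throughout, $M\ge2$, logarithms are natural, and $C$ denotes positive absolute constants. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf e_p$ is the $p$-th coordinate vector.

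### A. Gauss quadrature transforms

A *weight* is a probability measure $\nu$ on $\mathbb R$ with finite moments and infinite support. Number its orthonormal polynomials $\pi_1,\pi_2,\dots$ so that $\pi_p$ has degree $p-1$. They satisfy

$$t\pi_p=a_p\pi_{p+1}+b_p\pi_p+a_{p-1}\pi_{p-1},\qquad a_0=0,\quad a_p>0\ \ (p\ge1).$$

Let $\mathbf J=\mathbf J_M$ be the symmetric tridiagonal matrix with diagonal $b_1,\dots,b_M$ and off-diagonal $a_1,\dots,a_{M-1}$. Its eigenvalues are simple and are the Gauss nodes $t_1,\dots,t_M$ [17]. The transform matrix is

$$U_{mp}=\frac{\pi_p(t_m)}{\big(\sum_{q=1}^M\pi_q(t_m)^2\big)^{1/2}},\qquad \mu_M=\max_{m,p}|U_{mp}|.$$

Its $m$-th row is a unit eigenvector of $\mathbf J$ for $t_m$, so $\mathbf U$ is orthogonal. A coefficient vector $\mathbf c$ has normalized samples $\mathbf f=\mathbf U\mathbf c$. For a polynomial $\varphi$,

$$(\mathbf U\varphi(\mathbf J)\mathbf c)_m=\varphi(t_m)f_m. \tag{1}$$

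Applying $\varphi(\mathbf J)$ extends the support of $\mathbf c$ by at most $\deg\varphi$ positions on each side.

The Hermite weight has $a_p=\sqrt{p/2}$ and $b_p=0$. In terms of the Hermite functions $\psi_p$,

$$U_{mp}=\frac{\psi_{p-1}(t_m)}{\sqrt M\,|\psi_{M-1}(t_m)|}, \tag{2}$$

and $\mathbf c=\mathbf U^T\mathbf f$ is the transform used in [1]. Rescaling the time axis does not change $\mathbf U$.

### B. Missing samples and measures of performance

The set $\Omega$ of available positions is uniform among the subsets of $\{1,\dots,M\}$ of size $M_A\ge1$. For $\mathbf c=\mathbf e_q$ and $p\ne q$, the zero-filled coefficient $\sum_{m\in\Omega}f_mU_{mp}$ has variance

$$\frac{M_A(M-M_A)}{M(M-1)}\sum_mU_{mp}^2U_{mq}^2.$$

The model of [1] treats the two squared factors as independent, which replaces the sum by $1/M$. We make no such approximation, and we allow any estimator, including randomized ones.

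The *noise floor* $\eta(M,M_A)$ is the infimum of the numbers $\eta$ for which some estimator $\hat{\mathbf c}$, computed from $\Omega$ and $(f_m)_{m\in\Omega}$, satisfies

$$\Pr\Big\{\max_p|\hat c_p-c_p|\le\eta\|\mathbf c\|\Big\}\ge\frac34\qquad\text{for every }\mathbf c\in\mathbb R^M.$$

The estimator $\hat{\mathbf c}=0$ shows that $\eta\le1$.

For component detection, let $\mathcal C_K$ be the class of vectors with at most $K$ nonzero entries, each of modulus in $[1,2]$. The data are the entries of $\mathbf U\mathbf c+\boldsymbol\xi$ on $\Omega$, where $\mathbf c\in\mathcal C_K$ and the perturbation $\boldsymbol\xi$ are fixed before $\Omega$ is drawn. Since $\mathbf U$ is orthogonal, $\boldsymbol\xi$ can represent either measurement error or a departure from exact sparsity.

## III. ANALYSIS OF MISSING SAMPLES FOR AN ARBITRARY WEIGHT

When the support is unbounded, the extreme node tends to infinity, so it must sometimes move at an appreciable relative speed. We show that this motion confines the corresponding rows of $\mathbf U$ to the last coefficients. That confinement produces signals concentrated on few nodes.

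### A. Growth of the extreme node

The numbers $\rho_n=\|\mathbf J_n\|$ are nondecreasing. For $n>k$,

$$\int t^{2k}d\nu=(\mathbf J_n^{2k})_{11}\le\rho_n^{2k}.$$

Hence unbounded support implies $\rho_n\to\infty$. For $R\ge1$, call the length $M$ *$R$-admissible* if

$$\rho_{M-j}\le\rho_M\,e^{-j/R^3},\qquad 0\le j<M. \tag{3}$$

Let $R_n\ge1$ be nondecreasing with $\sum R_n^{-3}<\infty$. If the support is unbounded, the sequence $\log\rho_n-\sum_{i\le n}R_i^{-3}$ tends to infinity. It therefore exceeds all its earlier values at infinitely many indices $M$. At each such index,

$$\log\rho_M-\log\rho_{M-j}\ge\sum_{M-j<i\le M}R_i^{-3}\ge j/R_M^3.$$

For the Hermite weight, every length can be used. For $n\ge2$, the lower right $n\times n$ block of $\mathbf J_{n+1}$ dominates $\sqrt{n/(n-1)}\,\mathbf J_n$ entrywise. Both matrices are nonnegative, so $\rho_{n+1}\ge e^{1/(2n)}\rho_n$. This also holds for $n=1$, since $\rho_1=0$. We have proved the following.

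**Lemma 1.** *If the support is unbounded, and $R_n\ge1$ is nondecreasing with $\sum R_n^{-3}<\infty$, then infinitely many $M$ are $R_M$-admissible. For the Hermite weight, every $M$ is $(2M)^{1/3}$-admissible.*

In Sections III-B to III-D, fix an $R$-admissible length $M$ and an integer $1\le Q\le R^3$. Put

$$\rho=\rho_M,\qquad \kappa=Q^{1/3}/R\le1,\qquad D(\gamma)=\{m:t_m\ge\rho e^{-\gamma}\}.$$

We may assume that $\rho$ is a node. Otherwise we reflect the weight, which changes only the order of the rows of $\mathbf U$ and the signs of its columns.

### B. Rows near the extreme node

Let $\mathbf u$ be a row with index in $D(\gamma)$, where $\gamma\ge0$, and let $t$ be its node. Take integers $j\ge\gamma R^3$ and $s\ge0$ with $j+s<M$. Let $\mathbf v$ be the restriction of $\mathbf u$ to the positions $p\le M-j-s$, and put $r=\rho e^{-j/R^3}$.

Let $T_s$ be the Chebyshev polynomial of degree $s$. Since $\mathbf J$ is tridiagonal, $T_s(\mathbf J/r)\mathbf v$ equals $T_s(\mathbf J_{M-j}/r)\mathbf v$ padded with zeros. By (3), its norm is at most $\|\mathbf v\|$. Thus

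$$T_s(t/r)\|\mathbf v\|^2=\langle\mathbf u,T_s(\mathbf J/r)\mathbf v\rangle\le\|\mathbf v\|.$$

With $h=j/R^3-\gamma$ we have $t/r\ge e^h\ge\cosh\sqrt{2h}$. It follows that

$$\Big(\sum_{p\le M-j-s}u_p^2\Big)^{1/2}\le2\exp\Big(-s\sqrt{2(j/R^3-\gamma)}\Big). \tag{4}$$

This is trivially true when $j+s\ge M$.

Now take $\gamma=\kappa^2$, $j=\lceil\kappa^2R^3+R\rceil$ and $s=\lceil R\rceil$. The right side of (4) is at most $2e^{-\sqrt2}<1/2$, and $j+s\le5\kappa^2R^3=5Q/\kappa$. Hence there is an integer $L\le\min\{M,5Q/\kappa\}$ such that

$$\sum_{p>M-L}U_{mp}^2\ge\frac12\qquad\text{for all }m\in D(\kappa^2). \tag{5}$$

### C. Mono-component signals

We look for a single column with a large share of its energy on at most $Q$ nodes. There are two cases.

*1) Many nodes near the edge.* Suppose that $|D(\kappa^2)|\ge Q$, and let $E$ consist of $Q$ of its elements. By (5), these rows have total energy at least $Q/2$ in the last $L$ columns. One column therefore has energy at least $Q/(2L)\ge\kappa/10$ on $E$.

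*2) Few nodes near the edge.* Otherwise, put $E=D(\kappa^2)$ and let $\mathbf u$ be the row of the node $\rho$. Set $\ell=\lfloor2\pi/\kappa\rfloor$. Define $\omega(n)=\sin(\pi n/(\ell+1))$ for $1\le n\le\ell$, and $\omega(n)=0$ for other integers. This window satisfies

$$\sum_n(\omega(n+1)-\omega(n))^2=\Big(2-2\cos\frac\pi{\ell+1}\Big)\|\omega\|^2\le\frac{\kappa^2}4\|\omega\|^2.$$

For $s\in\mathbb Z$, put $v^{(s)}_n=\omega(n-s)u_n$. The equation $\mathbf J\mathbf u=\rho\mathbf u$ gives

$$\langle\mathbf v^{(s)},(\rho-\mathbf J)\mathbf v^{(s)}\rangle=\sum_{n<M}a_nu_nu_{n+1}\big(\omega(n+1-s)-\omega(n-s)\big)^2.$$

Sum over $s$, and use

$$\sum_{n<M}a_nu_nu_{n+1}=\tfrac12\Big(\rho-\sum_nb_nu_n^2\Big)\le\rho,\qquad \sum_s\|\mathbf v^{(s)}\|^2=\|\omega\|^2.$$

We obtain a unit vector $\mathbf v$ with at most $\ell$ nonzero entries such that

$$\sum_m(\rho-t_m)(\mathbf U\mathbf v)_m^2\le\rho\kappa^2/4.$$

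All terms are nonnegative, and $\rho-t_m\ge\rho\kappa^2/2$ outside $E$. At least half the energy of $\mathbf U\mathbf v$ therefore lies on $E$. By the Cauchy–Schwarz inequality,

$$\sum_{p\in\operatorname{supp}\mathbf v}\ \sum_{m\in E}U_{mp}^2\ge\frac12.$$

One column thus has energy at least $1/(2\ell)\ge\kappa/(4\pi)$ on $E$. The two cases give the following.

**Lemma 2.** *If $M$ is $R$-admissible and $1\le Q\le R^3$, there are a column $p$ and a set $E$ of at most $Q$ rows with*

$$\sum_{m\in E}U_{mp}^2\ge\frac{Q^{1/3}}{13R}.$$

### D. Multicomponent signals

Next we construct a sparse signal with almost all of its energy on $Q$ nodes. Fix $0<\varepsilon\le1$ and put $k=\lceil\log(2M/\varepsilon)\rceil$. We seek a vector $\mathbf h\ne0$, supported on few consecutive positions, and a set $E$ such that

$$|E|\le Q,\qquad \sum_{m\notin E}(\mathbf U\mathbf h)_m^2\le\varepsilon^2\|\mathbf h\|^2. \tag{6}$$

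Again let $\mathbf u$ be the row of the node $\rho$. There are three cases.

*1) The case $Q\le36k$.* Apply (4) with $\gamma=0$ and $j=s=\lceil Rk^{2/3}\rceil$. Let $\mathbf h$ be the restriction of $\mathbf u$ to its last $\min\{M,j+s\}$ positions. Then

$$1-\frac{\langle\mathbf h,\mathbf u\rangle^2}{\|\mathbf h\|^2}=\|\mathbf u-\mathbf h\|^2\le4e^{-2k}\le\varepsilon^2.$$

So (6) holds with $E$ consisting of the extreme node alone. The support has length at most $4Rk^{2/3}\le14k/\kappa$.

*2) The case $|D(\kappa^2/6)|\le Q$.* Put $E=D(\kappa^2/6)$. Let $\lambda$ be the increasing affine map of $[-\rho,\rho e^{-\kappa^2/6}]$ onto $[-1,1]$. Then

$$\lambda(\rho)\ge1+\kappa^2/12\ge\cosh(\kappa/4).$$

Choose $p$ with $u_p^2\ge1/M$, and set $s=\lceil4k/\kappa\rceil$ and $\mathbf h=T_s(\lambda(\mathbf J))\mathbf e_p$. By (1), the energy of $\mathbf U\mathbf h$ outside $E$ is at most $1$. Its entry at the extreme node has modulus at least $e^k/(2\sqrt M)\ge1/\varepsilon$. Thus (6) holds, with support length at most $2s+1\le11k/\kappa$.

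*3) The remaining case.* Here $Q>36k$ and $|D(\kappa^2/6)|>Q$. We first find a cluster of nodes with few neighbors.

Put $q=\lfloor Q/6\rfloor+1$. Consider the intervals $[z-w,z+w]$ that contain at least $q$ nodes and satisfy

$$z-5w\ge\rho(1-\kappa^2/2). \tag{7}$$

The interval $[\rho(1-\kappa^2/6),\rho]$ qualifies. By compactness, there is such an interval $I$ with minimal $w$. We have $w>0$, because $q\ge2$ and the nodes are distinct.

The interval $[z-3w,z+3w]$ is a union of six closed intervals of half-width $w/2$, each of which satisfies (7). By minimality, each contains at most $q-1$ nodes. Hence

$$E=\{m:|t_m-z|\le3w\}$$

has at most $6(q-1)\le Q$ elements.

Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of the eigenvectors whose nodes lie in $I$. By (7), these nodes are at least $\rho e^{-\kappa^2}$. So (5) gives

$$\sum_{p>M-L}\Pi_{pp}\ge q/2\ge Q/12.$$

Split the last $L$ positions into $\lfloor Q/(36k)\rfloor\ge Q/(72k)$ consecutive blocks of nearly equal length. Some block $B$ satisfies

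$$\sum_{p\in B}\Pi_{pp}\ge3k,\qquad 3k\le|B|\le361k/\kappa.$$

Remove the first $k$ and last $k$ positions of $B$ to obtain $B^\circ$, and define

$$W=\{(\mathbf J-z)^k\mathbf h:\operatorname{supp}\mathbf h\subseteq B^\circ\}.$$

Vectors in $W$ are supported in $B$. If $i$ is the last nonzero position of $\mathbf h$, then $(\mathbf J-z)^k\mathbf h$ is nonzero at $i+k$. Hence $W$ has codimension $2k$ in $\mathbb R^B$.

Since $0\preceq\boldsymbol\Pi\preceq\mathbf I$, the compression of $\boldsymbol\Pi$ to $W$ has trace at least $3k-2k\ge1$. Some nonzero $\mathbf g=(\mathbf J-z)^k\mathbf h\in W$ therefore satisfies $\|\mathbf g\|^2\le M\|\boldsymbol\Pi\mathbf g\|^2$. By (1),

$$(3w)^{2k}\sum_{m\notin E}(\mathbf U\mathbf h)_m^2\le\|\mathbf g\|^2\le M\|\boldsymbol\Pi\mathbf g\|^2\le Mw^{2k}\|\mathbf h\|^2.$$

As $M9^{-k}\le\varepsilon^2$, this proves (6). The three cases give the following.

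**Lemma 3.** *If $M$ is $R$-admissible, $1\le Q\le R^3$ and $0<\varepsilon\le1$, then (6) holds for some set $E$ and some $\mathbf h\ne0$ supported on at most $361RQ^{-1/3}\lceil\log(2M/\varepsilon)\rceil$ consecutive positions.*

### E. Limits on estimation and detection

Suppose that $M$ is $R$-admissible with $R^3=\Lambda M$ and $\Lambda\ge1$. Let $M_A\le M/4$, and choose

$$Q=\lfloor M/(4M_A)\rfloor\ge M/(8M_A).$$

Then $RQ^{-1/3}\le2(\Lambda M_A)^{1/3}$. By the union bound, $\Omega$ misses any fixed set $E$ of at most $Q$ nodes with probability at least $3/4$.

For such a set and any column $p$, put $f_m=U_{mp}$ on $E$ and $f_m=0$ elsewhere. The vector $\mathbf c=\mathbf U^T\mathbf f$ has $c_p=\|\mathbf f\|^2$ and $\|\mathbf c\|=\|\mathbf f\|$. When $E$ is missed, $\mathbf f$ and $-\mathbf f$ give the same data, and no estimate has relative error below $\|\mathbf f\|$ for both. At any such accuracy the two success probabilities sum to at most $5/4$, so they cannot both reach $3/4$. Therefore

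$$\eta(M,M_A)^2\ge\sum_{m\in E}U_{mp}^2\qquad\text{whenever }|E|\le Q. \tag{8}$$

By Lemma 2, the right side can be made at least $(\Lambda M_A)^{-1/3}/26$.

For detection, apply Lemma 3 with $\varepsilon/\sqrt M$ in place of $\varepsilon$. Scale $\mathbf h$ so that $\max_p|h_p|=|h_{p_*}|=1$, which gives $\|\mathbf h\|\le\sqrt M$. Define

$$c_p=\operatorname{sgn}h_p\ \ (p\ne p_*),\qquad c_{p_*}=0,\qquad \mathbf c'=\mathbf c+\mathbf h,$$

where $\operatorname{sgn}0=0$. All nonzero entries of $\mathbf c$ and $\mathbf c'$ have modulus in $[1,2]$. Let $\boldsymbol\xi$ equal $\mathbf U\mathbf h$ outside $E$ and zero on $E$. Then $\|\boldsymbol\xi\|\le\varepsilon$, and $\mathbf U\mathbf c+\boldsymbol\xi$ agrees with $\mathbf U\mathbf c'$ outside $E$. This establishes the main lower bound.

**Theorem 1.** *Let $M$ be $(\Lambda M)^{1/3}$-admissible, with $\Lambda\ge1$, and let $M_A\le M/4$.*

*(a) The noise floor satisfies $\eta(M,M_A)\ge\frac16(\Lambda M_A)^{-1/6}$.*

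*(b) Let $0<\varepsilon\le1$ and $K\ge C(\Lambda M_A)^{1/3}\log(M/\varepsilon)$. There are $\mathbf c,\mathbf c'\in\mathcal C_K$ with different supports, and $\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le\varepsilon$, such that $\mathbf U\mathbf c+\boldsymbol\xi$ and $\mathbf U\mathbf c'$ agree on $\Omega$ with probability at least $3/4$. Every algorithm thus returns the wrong support for one of these two inputs with probability at least $3/8$.*

*For every weight of unbounded support, the hypothesis holds for infinitely many $M$ with $\Lambda=\log^2(eM)$. For the Hermite weight it holds for all $M$ with $\Lambda=2$.*

The last two assertions follow from Lemma 1. The vectors in (b) are at distance at least $1$ and lie in a common window of at most $K$ positions. Knowing that window therefore does not remove the instability.

## IV. A NEARLY OPTIMAL WEIGHT AND THE RECONSTRUCTION ALGORITHM

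### A. Construction of the weight

Call a positive sequence $R_n$ *regular* if $R_n/n^{1/3}$ is nondecreasing and $R_n/n^{1/2}$ is nonincreasing. Fix a regular sequence with $\sum R_n^{-3}=\infty$. Normalize it by $R_1=1$, so that $n^{1/3}\le R_n\le n^{1/2}$. Define the weight by its recurrence coefficients:

$$b_n=0,\qquad a_n=\exp\Big(\frac13\sum_{j=1}^nR_j^{-3}\Big),\qquad n\ge1. \tag{9}$$

We use a result of Aptekarev and Geronimo [18], in the form of [19, Theorem 1] with period one. Suppose that $b_n=0$, $a_n\to\infty$, $a_{n+1}/a_n\to1$ and $\sum1/a_n=\infty$, and that $1/a_n$ and $a_{n+1}/a_n$ have bounded variation. Then the orthogonality measure has a continuous, strictly positive density on $\mathbb R$.

In (9), the last two sequences are monotone and $1\le a_n\le(en)^{1/3}$, so the result applies. In particular, the support is the whole line.

Put $d_n=a_n^2-a_{n-1}^2$. We have

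$$a_{n+1}/a_n\le e^{1/(3(n+1))}\le(1+1/n)^{1/3}\le R_{n+1}/R_n.$$

Together with $y/2\le1-e^{-y}\le y$ on $[0,1]$, this shows that

$$\frac{a_n}{R_n}\text{ is nonincreasing},\qquad \frac{a_n^2}{3R_n^3}\le d_n\le\frac{a_n^2}{R_n^3}. \tag{10}$$

Using also $R_{2p}\le\sqrt2R_p$, we obtain

$$1\le R_p^2\le p,\qquad a_p\le a_{p+h}\le a_pe^{h/(2R_p^3)}\ \ (h\ge0),\qquad d_j\ge\frac{a_p^2}{9R_p^3}\ \ (j\le2p). \tag{11}$$

### B. Size of the transform entries

*1) Moments of a column.* Let $k$ be an integer with $1\le k\le R_p^2$. The entry $(\mathbf J^{2k})_{pp}$ is a sum over closed walks of $2k$ steps $\pm1$ starting at $p$. By (11), a walk with maximum $p+h$ contributes at most $a_p^{2k}e^{h/\sqrt k}$. By the reflection principle, the number of walks reaching $p+h$ is at most

$$\binom{2k}{k+h}\le\binom{2k}{k}e^{-h^2/(2k)}\le\frac{4^k}{\sqrt k}e^{-h^2/(2k)}.$$

Group the walks by $i=\lfloor h/\sqrt k\rfloor$. Since $\sum_{i\ge0}e^{i+1-i^2/2}<11$,

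$$\sum_mt_m^{2k}U_{mp}^2=\|\mathbf J^k\mathbf e_p\|^2\le\frac{11(2a_p)^{2k}}{\sqrt k}. \tag{12}$$

*2) An identity along a row.* Let $\mathbf u$ be a row with node $t$, and set $u_0=u_{M+1}=0$. Define

$$S_n=a_n^2(u_n^2+u_{n+1}^2)-ta_nu_nu_{n+1}.$$

The recurrence gives Dombrowski's identity $S_n-S_{n-1}=d_nu_n^2$. Thus $S_n=\sum_{j\le n}d_ju_j^2$ is nonnegative and nondecreasing. Completing the square in $u_{p+1}$ gives

$$(a_p^2-t^2/4)u_p^2\le S_p\le S_M. \tag{13}$$

Since $\sum_na_nu_nu_{n+1}=t/2$, we also have

$$\sum_{n=1}^MS_n=\sum_{n=1}^M(a_n^2+a_{n-1}^2)u_n^2-\frac{t^2}2\le2\Big(a_M^2-\frac{t^2}4\Big).$$

Hence $S_{\lceil M/2\rceil}\le4(a_M^2-t^2/4)/M$. For $M/2<j\le M$, regularity and (10) give $d_j\le3a_M^2/R_M^3$. Consequently,

$$S_M\le\frac4M\Big(a_M^2-\frac{t^2}4\Big)+\frac{3a_M^2}{R_M^3}\le\frac{7a_M^2}M. \tag{14}$$

*3) A pointwise bound.* We claim that

$$u_p^2\le\frac{281S_M}\theta,\qquad \theta=\max\Big\{a_p^2-\frac{t^2}4,\ \frac{a_p^2}{R_p^2}\Big\}. \tag{15}$$

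If $a_p^2-t^2/4\ge a_p^2/(2R_p^2)$, this follows from (13). Otherwise take $k=\lfloor R_p^2\rfloor\ge R_p^2/2$. Bernoulli's inequality gives $t^{2k}\ge(2a_p)^{2k}/2$. Also $t^ku_p=\langle\mathbf J^k\mathbf e_p,\mathbf u\rangle$, and $\mathbf J^k\mathbf e_p$ vanishes beyond position $2p$. By (12) and (11),

$$u_p^2\le\frac{22}{\sqrt k}\sum_{j\le\min(2p,M)}u_j^2\le\frac{22\sqrt2}{R_p}\cdot\frac{9R_p^3}{a_p^2}\,S_M.$$

This proves (15).

*4) Coherence.* By (10), $d_j\le\theta/R_j$ for $j\ge p$, and $a_M^2/R_M^3\le\theta/R_M$. Regularity gives $\sum_{j\le M}1/R_j\le2M/R_M$. Therefore

$$a_M^2-\frac{t^2}4\le\theta+\sum_{p<j\le M}d_j\le\theta\Big(1+\frac{2M}{R_M}\Big).$$

The first inequality of (14) now gives $S_M\le15\theta/R_M$. Then (15) gives $\mu_M^2\le C/R_M$.

In the opposite direction, take any weight of unbounded support and any positive nondecreasing sequence with $\sum R_n^{-3}<\infty$. For $\delta>0$, apply Lemma 1 to $\max\{1,\delta R_n\}$ and Lemma 2 with $Q=1$. We get $\mu_M^2\ge1/(13\delta R_M)$ for infinitely many $M$. Together, the two directions give an exact test.

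**Theorem 2.** *Let $R_n$ be regular. A weight of unbounded support with $\mu_M^2=O(1/R_M)$ exists if and only if*

$$\sum_nR_n^{-3}=\infty.$$

*If the series diverges, the weight can have a continuous positive density on $\mathbb R$. If it converges, every weight of unbounded support has $\limsup_MR_M\mu_M^2=\infty$. The latter statement requires only that $R_n$ be positive and nondecreasing.*

*5) Energy of the large entries.* Return to the weight (9). For $\tau\ge1$, put

$$A_p=\frac{a_M^2}{a_p^2}\le a_M^2,\qquad E_p(\tau)=\Big\{m:U_{mp}^2>\frac{2000\tau A_p}M\Big\}.$$

If $\tau\ge R_p^2$, this set is empty by (14) and (15). Otherwise let $k=\lfloor\tau\rfloor$. By (13) and (14), a node with $a_p^2-t_m^2/4\ge a_p^2/(2k)$ has $U_{mp}^2\le14kA_p/M$. Every $m\in E_p(\tau)$ therefore has $t_m^{2k}\ge(2a_p)^{2k}/2$. Using (12), we conclude that

$$\sum_{m\in E_p(\tau)}U_{mp}^2\le\frac{32}{\sqrt\tau},\qquad |E_p(\tau)|\le\frac M{60A_p\tau^{3/2}}. \tag{16}$$

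For a nonempty set $E$ with $A_p|E|\le M$, take $\tau=(M/(A_p|E|))^{2/3}$ and split $E$ according to membership in $E_p(\tau)$. This gives

$$\sum_{m\in E}U_{mp}^2\le C_0\Big(\frac{a_M^2|E|}M\Big)^{1/3},\qquad C_0=2032. \tag{17}$$

For all other sets (17) is trivial. The exponent $1/3$ matches Lemma 2.

### C. The single-pass reconstruction procedure

The procedure keeps the two steps of [1], thresholding and pseudo-inversion. It replaces the zero-filled transform by a median of several such transforms, which suppresses the effect of the rare large entries.

**Input:** $\mathbf U$, $\Omega$, and the available samples $\mathbf f_\Omega$.

1. Set $G\leftarrow\lceil8\log(20M)\rceil$ and $N\leftarrow\lfloor M_A/G\rfloor$. If $N<a_M^2$, return $\hat{\mathbf c}=0$.
2. Generate $GN$ indices in turn. If $d$ distinct indices have been used, then with probability $d/M$ repeat one of them, chosen uniformly. Otherwise choose an unused element of $\Omega$ uniformly.
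3. Split the indices into $G$ groups of $N$. For each group $m_1,\dots,m_N$ and each $p$, compute $Z_p=\frac MN\sum_{i=1}^Nf_{m_i}U_{m_ip}$.
4. Let $\hat c_p$ be a median of the $G$ values of $Z_p$.
5. Set $\hat{\mathbf P}\leftarrow\{p:|\hat c_p|>1/2\}$.
6. Set $\mathbf c^\#\leftarrow\mathbf U_{\Omega,\hat{\mathbf P}}^\dagger\,\mathbf f_\Omega$ on $\hat{\mathbf P}$, and zero elsewhere.

**Output:** $\hat{\mathbf c}$, $\hat{\mathbf P}$, $\mathbf c^\#$.

*1) Estimation.* The successive new indices in step 2 form a uniform sample without replacement from $\{1,\dots,M\}$. Hence the $GN$ generated indices are independent and uniform.

Fix $p$, assume $N\ge A_p$, and put $\tau=(N/A_p)^{2/3}$. By (16), a group meets $E_p(\tau)$ with probability at most $1/60$. Let $Z_p'$ be $Z_p$ with the terms from that set replaced by zero. The Cauchy–Schwarz inequality and the definition of $E_p(\tau)$ give

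$$|\mathbb EZ_p'-(\mathbf U^T\mathbf f)_p|\le\sqrt{32}\,\tau^{-1/4}\|\mathbf f\|,$$

$$\operatorname{var}Z_p'\le\frac{2000\tau A_p}N\|\mathbf f\|^2=2000\,\tau^{-1/2}\|\mathbf f\|^2.$$

By Chebyshev's inequality, with probability at least $1-1/5-1/60>3/4$,

$$|Z_p-(\mathbf U^T\mathbf f)_p|\le106\,(A_p/N)^{1/6}\|\mathbf f\|. \tag{18}$$

By Hoeffding's inequality, the median violates this bound with probability at most $e^{-G/8}\le1/(20M)$. Thus, with probability at least $0.95$,

$$\max_p|\hat c_p-(\mathbf U^T\mathbf f)_p|\le C\Big(\frac{a_M^2\log M}{M_A}\Big)^{1/6}\|\mathbf f\|. \tag{19}$$

If the procedure stops at step 1, then $M_A<2Ga_M^2$ and (19) holds trivially.

*2) Detection.* Let $\mathbf f=\mathbf U\mathbf c+\boldsymbol\xi$, where $\mathbf c\in\mathcal C_K$ has support $\mathbf P$ and $\|\boldsymbol\xi\|\le1/8$. Then $\|\mathbf f\|\le3\sqrt K$. Suppose that

$$M_A\ge Ca_M^2K^3\log M \tag{20}$$

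with a sufficiently large constant. The right side of (19) is then at most $1/4$. On the event (19) we have $|\hat c_p-c_p|\le3/8$ for all $p$, and so $\hat{\mathbf P}=\mathbf P$.

*3) Pseudo-inversion.* Assume that $\mathbf P$ is nonempty, and let $\mathbf r_m$ be the $m$-th row restricted to $\mathbf P$. Put

$$\beta=\frac{4C_0^3K^3a_M^2}M,\qquad E=\{m:\|\mathbf r_m\|^2>\beta\},\qquad \sigma=\sum_{m\in E}\|\mathbf r_m\|^2.$$

Since $|E|\le\sigma/\beta$, inequality (17) gives $\sigma^3\le C_0^3K^3a_M^2\sigma/(\beta M)=\sigma/4$. Hence $\sigma\le1/2$ and

$$\sum_{m\notin E}\mathbf r_m\mathbf r_m^T\succeq\tfrac12\mathbf I.$$

We use the matrix Chernoff bound for sampling without replacement [20, Theorem 2.2]. Consider a uniform sample from a finite family of positive semidefinite matrices, of order at most $K$ and norm at most $\beta$. If the expected sum has least eigenvalue $\lambda$, then the sum has least eigenvalue at least $\lambda/2$, except with probability at most $Ke^{-\lambda/(8\beta)}$.

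Apply this to the matrices $\mathbf r_m\mathbf r_m^T$, with those indexed by $E$ replaced by zero. Here $\lambda\ge M_A/(2M)$. Under (20), with probability at least $0.96$, the matrix $\mathbf U_{\Omega,\mathbf P}$ has full column rank and

$$\|\mathbf U_{\Omega,\mathbf P}^\dagger\|\le2\sqrt{M/M_A}.$$

By Markov's inequality, $\|\boldsymbol\xi_\Omega\|\le10\sqrt{M_A/M}\,\|\boldsymbol\xi\|$ with probability at least $0.99$. A union bound over the three events completes the proof of the following result.

**Theorem 3.** *For the weight (9), every $M\ge2$ and every $M_A\le M$:*

*(a) The noise floor satisfies $\eta(M,M_A)\le C(a_M^2\log M/M_A)^{1/6}$.*

*(b) Assume (20), and fix $\mathbf c\in\mathcal C_K$ and $\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le1/8$. With probability at least $0.9$, the procedure finds the exact support and $\|\mathbf c^\#-\mathbf c\|\le20\|\boldsymbol\xi\|$.*

## V. EXAMPLES

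***Example 1: An explicit weight.*** The sequence given by $R_n^3=n(1+\frac12\log n)$ is regular, and $\sum R_n^{-3}$ diverges. Comparing the sum in (9) with an integral gives

$$a_M^2\le2\big(1+\tfrac12\log M\big)^{4/3}.$$

The results of Section IV then give the last column of the table in Section I.

The middle column follows from Theorem 2 with $R_n^3=n\log^{1+\delta}(en)$, and from Theorem 1 with $\Lambda=\log^2(eM)$ and $\varepsilon=M^{-A}$. The constant in its last entry depends on $A$.

In particular, the Hermite bound $\mu_M^2=O(M^{-1/3})$ of [4] can be improved by a factor $(\log M)^{1/3}$ by changing the weight. No weight of unbounded support improves it by a higher power of $\log M$.

***Example 2: The Hermite transform.*** We now determine the noise floor in the setting of [1], for $M_A\le M/4$. We use the equation $\psi_M''+(2M+1-t^2)\psi_M=0$ and other standard formulas from [17].

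*Lower bound.* Theorem 1 gives $\eta\ge(2M_A)^{-1/6}/6$. A second bound comes from the first column. Since $\sum_mt_m^2U_{m1}^2=a_1^2=1/2$, at least half its energy lies on nodes in $[-1,1]$. By Sturm comparison, consecutive nodes are at least $\pi/\sqrt{2M+1}$ apart, so there are at most $3\sqrt M$ such nodes. Some set of at most $Q$ nodes therefore carries energy at least $\min\{1/2,Q/(6\sqrt M)\}$. By (8),

$$\eta^2\ge\min\Big\{\frac12,\ \frac{\sqrt M}{48M_A}\Big\}.$$

*Upper bound for $p>M/2$.* Here $d_j=1/2$ for all $j$, so (11) holds with $R_p=p^{1/3}$. Also $S_M=1/2=a_M^2/M$. The derivations of (12), (13), (15), (16) and (18) used only $b_n=0$, (11) and the bound $S_M\le7a_M^2/M$. They therefore remain valid. Since $A_p=M/p<2$, a group of size $N\ge2$ has error at most $CN^{-1/6}\|\mathbf f\|$ with probability at least $3/4$.

*Upper bound for $p\le M/2$.* We show that $U_{mp}^2\le C/\sqrt M$ at every node.

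Suppose first that $t_m^2>3M/2$. Then $|t_m|>2a_n$ for $n\le3M/4$. The recurrence shows by induction that $|U_{mn}|$ is nondecreasing up to $n=\lfloor3M/4\rfloor+1$. The row has unit norm, so $U_{mp}^2\le4/M$.

Suppose next that $t_m^2\le3M/2$. The even function

$$F(t)=\psi_M(t)^2+\frac{\psi_M'(t)^2}{2M+1-t^2}$$

has derivative $2t\psi_M'(t)^2/(2M+1-t^2)^2$, so $F(t_m)\ge F(0)$. The formulas

$$\psi_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}j,\qquad \psi_M'=\sqrt{2M}\,\psi_{M-1}-t\psi_M$$

give $F(0)\ge1/(C\sqrt M)$. Hence

$$M\psi_{M-1}(t_m)^2=\tfrac12(2M+1-t_m^2)F(t_m)\ge\sqrt M/C.$$

The claim follows from (2) and the bound $|\psi_j|\le\pi^{-1/4}$ [21].

For these columns, $Z_p$ is unbiased and has variance at most $C\sqrt M\|\mathbf f\|^2/N$. Its error is thus at most $CM^{1/4}N^{-1/2}\|\mathbf f\|$ with probability at least $3/4$.

Now use steps 2–4 of the procedure when $N\ge2$, and the bound $\eta\le1$ otherwise. Combining the estimates gives the following.

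**Theorem 4.** *For the Hermite transform and $1\le M_A\le M/4$, put*

$$\eta_0=\min\big\{1,\ M_A^{-1/6}+M^{1/4}M_A^{-1/2}\big\}.$$

*Then $\eta_0/C\le\eta(M,M_A)\le C\sqrt{\log M}\,\eta_0$.*

For $M^{3/4}\le M_A\le M/4$, the Hermite transform therefore reaches the universal limit $M_A^{-1/6}$ up to logarithms. For polynomially fewer samples, with $M_A$ a fixed positive power of $M$, the weight of Example 1 is better by a power of $M$.

## VI. CONCLUSION

Under uniformly random undersampling, no Gauss quadrature transform of unbounded support has Fourier-like worst-case performance at all lengths. Up to logarithms, the best noise floor valid at all lengths is $M_A^{-1/6}$, and the best sample count for noise-tolerant detection of $K$ comparable components is $\min\{M,K^3\}$. The weight of Example 1, with a median version of the procedure of [1], attains both. Among regular rates, the attainable coherence is characterized exactly by the divergence of $\sum R_n^{-3}$.

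The lower bounds concern worst-case signals and uniform selection of the nodes. They do not exclude better performance for randomly chosen supports or for nonuniform sampling. The exact logarithmic factors in the noise floor and in the sample count remain open.
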